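\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\allowdisplaybreaks

\title{Width Must Scale as Depth Times Dimension for Polynomial-Time Optimization of Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

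\begin{document}
\maketitle

\begin{abstract}
Consider an $L$-layer linear neural network of width $m=\widetilde\Omega(L)$ with Gaussian initialization, input data of rank $r$, and $\dout$ outputs. Let $s=\min\{L,\,L\max\{r,\dout\}/m\}$. We prove that once $s$ exceeds a polylogarithmic threshold, gradient descent on the $\ell_2$ loss can need $\exp(\Omega(s^{1/9}))$ iterations to reach relative accuracy $e^{-s}$. The bound holds for every input matrix, and for all constant or decreasing learning rates that satisfy the Armijo condition. Thus width proportional to depth does not guarantee polynomial running time. For well-conditioned scalar regression, the width $\widetilde\Theta(Lr)$ of Du and Hu (2019) is tight, which answers their question. The slowdown also occurs in deep matrix factorization with any unit-norm target of bounded rank. If the initialization variance is raised by a constant factor, it occurs at constant accuracy for every bounded target.
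\end{abstract}

\section{Introduction}

Deep linear networks are the simplest models in which one can ask how wide a deep network must be for gradient descent to train it. Du and Hu~\cite{DH} gave the basic positive result. With Xavier initialization and width $\widetilde\Omega(L\,r\,\kappa^3\dout)$, where $\kappa$ is the condition number of the data, gradient descent reaches accuracy $\epsilon$ in $O(\kappa\log\frac1\epsilon)$ iterations. They asked whether this much width is needed to find a global minimum in polynomial time.

The known lower bounds concern networks that are narrower than they are deep. Shamir~\cite{Shamir} treated width one, and Hu, Xiao and Pennington~\cite{HXP} treated width $L^{1-c}$. In such networks the initial gradient is exponentially small and the weights barely move. This mechanism disappears when $m\gg L$, which is the usual shape in practice. Every fixed signal then keeps its norm through the hidden layers, and the initial gradient is large. This leaves the following question:
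\begin{center}
\emph{Once the width is well above the depth, is the curse of depth gone?\\ Or must the width grow like the \textbf{product} of depth and data dimension?}
\end{center}

\paragraph{Our Contribution:}
We show that the product is needed. For widths from $\widetilde\Omega(L)$ up to $L\max\{r,\dout\}$, ignoring logarithmic factors, no bound of the form $\mathrm{poly}(L,m,r,\dout,\kappa,\log\frac1\epsilon)$ holds for the number of iterations. The result differs from the earlier lower bounds in three ways.
\begin{itemize}
\item The width may be any polynomial in the depth. For example, a network whose width equals the dimension of the data needs $\exp(L^{\Omega(1)})$ iterations in the worst case.
\item It matches the upper bound of~\cite{DH} in depth and dimension together, whenever $\kappa$ and $\min\{r,\dout\}$ are bounded.
\item It applies to runs that first make rapid progress. The obstruction arises during training, so we must follow the trajectory beyond the range of linearization.
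\end{itemize}
Our lower bounds assume that each step decreases the loss sufficiently (Section~\ref{sec:steps}). They do not cover oscillating dynamics with very large learning rates.

\paragraph{Our Technique:}
We prove two inequalities that hold uniformly on a ball around the initialization. The first is a gradient inequality. It implies that the length of the first $T$ steps grows only logarithmically in $T$, so the iterates stay in the ball for superpolynomially long. The second says that no network in the ball comes close to annihilating a given large input subspace, so the ball contains no accurate solution. The ball is too large for a perturbation expansion of the weight products. We use Gaussian comparison inequalities at one layer at a time, and combine the layers through a log-determinant potential and a Carleman-type estimate.

\section{Related Work}

\subsection{Optimization for Deep Linear Neural Networks}

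\paragraph{Upper Bounds:}
Arora et al.~\cite{ACGH} proved linear convergence from nearly balanced initializations with small loss. Du and Hu~\cite{DH} handled Gaussian initialization. The factor $L$ in their width can be removed by orthogonal initialization~\cite{HXP} or by residual connections~\cite{ZLG}. For whitened scalar regression, width $\widetilde O(r)$ suffices under orthogonal initialization~\cite{HXP}. Our theorem therefore separates the two initializations superpolynomially at widths far above the depth, where Saxe et al.~\cite{Saxe} observed a gap experimentally.

\paragraph{Lower Bounds:}
The closest result is~\cite[Theorem 5.1]{HXP}. If all dimensions are $O(L^{1-c})$, then gradient descent makes no progress for $\exp(\Omega(L^c))$ iterations. That theorem needs no descent condition, but it does not apply when $m\ge L$. Xiong, Ding and Du~\cite{XDD} proved sublinear rates for over-parameterized \emph{symmetric} two-layer factorization. Worst-case {\L}ojasiewicz exponents for deep factorization are determined in~\cite{ERA}, and the rates guaranteed by layer imbalances are studied in~\cite{MVM,APA}. These results do not give lower bounds for the trajectory from a Xavier initialization.

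\subsection{Tools from Other Areas}

Bounding the length of a descent trajectory by a gradient inequality is the classical argument of {\L}ojasiewicz; see~\cite{AMA} for discrete time. Splitting a Gaussian product along a moving subspace goes back to Newman~\cite{Newman}; see also~\cite{HP}. We use the comparison inequalities of Slepian and Gordon~\cite{Gordon,TOH}. The quadratic weight in Section~\ref{sec:carleman} is borrowed from Carleman estimates in unique continuation, and the trace argument that follows it is in the spirit of the Birman--Schwinger principle. Log-determinant potentials are familiar from online learning.

\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $\cI$ is $\Pi_\cI$. For a sequence of matrices, $A_{j:i}=A_j\cdots A_i$ and $A_{i-1:i}=I$. The letters $C$ and $c$ denote large and small positive universal constants that may change from line to line. Numbered constants are fixed.

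\subsection{Problem Setup}

We use the setting of~\cite{DH}. The data are $X\in\R^{\din\times n}$ and $Y\in\R^{\dout\times n}$, and the loss is
\[
\ell(W_1,\dots,W_L)=\frac12\Big\|\frac{1}{\sqrt{m^{L-1}\dout}}W_{L:1}X-Y\Big\|_F^2 .
\]
All hidden layers have width $m$. The initial weights are independent $\cN(0,1)$, which with this scaling is Xavier initialization. Gradient descent is $W_i(t+1)=W_i(t)-\eta_t\nabla_{W_i}\ell(t)$.

The \emph{target} $\Phi$ is the minimum-norm minimizer of $\frac12\|\Phi X-Y\|_F^2$. Let $\mathsf{OPT}$ be the minimum value, and let $\cE(t)=\ell(t)-\mathsf{OPT}$. Put $r=\operatorname{rank}(X)$, $\kappa=\sigma_1(X)^2/\sigma_r(X)^2$, and
\[
p=\max\{r,\dout\},\qquad d=\min\{r,\dout\},\qquad s=L\cdot\min\{1,p/m\}.
\]

\subsection{On the Learning Rate}\label{sec:steps}

A run of $T$ iterations is \emph{stable} if, for all $t<T$,
\begin{equation}\label{eq:armijo}
0<\eta_t\le\eta_0\qquad\text{and}\qquad \ell(t+1)\le \ell(t)-\tfrac14\eta_t\|\nabla\ell(t)\|_F^2 .
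\end{equation}
The learning rates may depend arbitrarily on the data and the initialization. The second inequality is the Armijo condition, and any positive constant could replace $\frac14$.

Halving the learning rate until this condition holds produces a stable run from every initialization. The constant-rate runs of~\cite{DH} are stable as well. In their proof the residual $v$ is updated to $(I-\eta K)v+\xi$, where $0\preceq\eta K\preceq I$, $v^\top Kv=\|\nabla\ell\|_F^2$ and $|\xi|\le\frac16\eta\lambda_{\min}(K)|v|$. Squaring gives~\eqref{eq:armijo}.

\section{Main Result}

Fix a number of iterations $T\ge16$ and let $\iota=\log(Tmp\kappa)$. Our assumption on the architecture is
\begin{equation}\label{eq:hyp}
m\ge CL\log(mp)\qquad\text{and}\qquad s\ge C\iota^9 .
\end{equation}
The second condition says that $L\ge C\iota^9$ and $m\le L\max\{r,\dout\}/(C\iota^9)$.

\begin{thm}\label{thm:main}
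Fix any input matrix $X$ and suppose~\eqref{eq:hyp} holds.
\begin{enumerate}
\item[(a)] Suppose $\|\Phi\|\le e^{-C\iota^9}$, for instance $\Phi=0$. With probability $1-e^{-\Omega(m/L)}$, every stable run satisfies
\[
\cE(T)\ge e^{-C\iota^9}\,\cE(0).
\]
\item[(b)] There is a fixed target, which the network can represent, such that with probability $1-e^{-\Omega(m/L)}$ every stable run satisfies
\[
\cE(T)\ge \frac{\cE(0)}{C\kappa^2Lr\dout\cdot T}.
\]
\end{enumerate}
\end{thm}

The case $\Phi=0$ arises whenever the labels are uncorrelated with the inputs. Taking $T$ as large as~\eqref{eq:hyp} allows, relative accuracy $e^{-s}$ requires $\exp(\Omega(s^{1/9}))$ iterations as soon as $s\ge C\log^9(mp\kappa)$. This is superpolynomial in all parameters and in $\log\frac1\epsilon$ when, say, $s\ge\log^{10}(mp\kappa)$. Part (b) shows that in this range the worst-case dependence on accuracy is at least $1/\epsilon$.

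For $\dout=O(1)$, $\kappa=O(1)$ and $\|\Phi\|\le1$, width $\widetilde O(Lr)$ gives $O(\log\frac1\epsilon)$ iterations~\cite[Theorem 4.1]{DH}. So the transition occurs at $m=\widetilde\Theta(Lr)$. Likewise it occurs at $\widetilde\Theta(L\dout)$ when $r$ and $\kappa$ are bounded.

The slowdown is not confined to small targets. It occurs in deep matrix factorization with low-rank targets of ordinary size.

\begin{thm}\label{thm:lowrank}
Let $\din=\dout=d$, $XX^\top=I$ and $m\ge\max\{d,L^3\}$. Let $\Phi$ be any target of rank at most $k_*$ with $\|\Phi\|_F^2\le d/64$. Suppose~\eqref{eq:hyp} holds with a large constant $C_*$ depending only on $k_*$. With probability $1-e^{-\Omega(m/L)}$, every stable run satisfies $\cE(T)\ge e^{-C_*\iota^9}\cE(0)$.
\end{thm}

With a larger initialization, such as the variance $2$ of He initialization, it occurs at constant accuracy.

\begin{cor}\label{cor:gain}
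Fix $\sigma>1$ and initialize the weights from $\cN(0,\sigma^2)$. Take any data with $\|\Phi\|\le1$, and suppose~\eqref{eq:hyp} holds with a large constant depending only on $\sigma$. With probability $1-e^{-\Omega(m/L)}$, every stable run satisfies $\cE(T)\ge\sigma^L\|X\|_F^2$.
\end{cor}

For comparison, the zero predictor has excess loss at most $\frac12\|X\|_F^2$. At the width of~\cite{DH}, the same initialization reaches $\epsilon\|X\|_F^2$ in $\widetilde O(\kappa(L\log\sigma+\log\frac1\epsilon))$ iterations, by rescaling their theorem.

\section{Proof Overview}\label{sec:overview}

We first normalize the problem. Only the restriction of $W_1$ to the column space of $X$ affects the loss or is updated, so we may assume $\din=r$. Put $V_i=W_i/\sqrt m$. If $\dout>r$, we transpose all matrices and reverse their order. The product $P=V_{L:1}$ is then $d\times p$, and
\[
\cE=\tfrac12\|P-P_*\|_\cH^2,\qquad \|Z\|_\cH^2=\ip{Z}{\cH Z}.
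\]
Here $P_*$ is $\sqrt{\dout/m}\,\Phi$ or its transpose. The symmetric operator $\cH$ has eigenvalues in $[\Lambda/\kappa,\Lambda]$, where $\Lambda=m\|X\|^2/\dout$. In the variables $V$, the algorithm is gradient descent with learning rates $\eta_t/m$.

Write $V_i=G_i+\Delta_i$, where $G_i=V_i(0)$ has $\cN(0,1/m)$ entries. For a large constant $C_1$, set
\begin{equation}\label{eq:params}
\gamma=C_1\iota^{3/2},\qquad \alpha_0=\frac{\gamma}{L},\qquad D=\min\{d,m\alpha_0\},\qquad R=\alpha_0\sqrt{D\gamma}.
\end{equation}
The constant in~\eqref{eq:hyp} is chosen after $C_1$, so $\gamma^6/s$ is as small as we need. In particular $\alpha_0$ is small, $D\ge1$ and $R\le\sqrt d$. We work in the ball
\[
\cB=\Big\{V:\ \sum_i\|\Delta_i\|_F^2\le R^2\Big\}.
\]

To see the idea, take $d=1$ and $P_*=0$. Since $P$ is linear in each layer,
\[
2\cE=\ip{\nabla_{V_i}\cE}{V_i}=\ip{b}{V_i\,a},\qquad\text{where }\nabla_{V_i}\cE=ba^\top .
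\]
The vector $a$ has been propagated forward to layer $i$, and $b$ backward. Cauchy--Schwarz gives $\|\nabla\cE\|_F\gtrsim\sqrt L\,\cE$, which is too weak by a factor $\sqrt L$.

A long Gaussian product has only about $m/L$ directions that do not decay. Hence $a$ and $b$ are confined to thin sets, and these sets are independent of $G_i$. This makes $b$ nearly orthogonal to $V_ia$ and recovers the missing factor. Consequently, reducing the loss by a constant factor moves the weights only $\widetilde O(1/L)$. Once the loss is below $\cE(0)/T$, the remaining iterations move them no further than that.

On the other hand, a very small loss forces the backward vector to decay quickly somewhere. We locate a layer above which it decays slightly more slowly, and below which slightly more quickly. The first property places it near a subspace of dimension $k_-$. The second places it near a subspace of codimension $k_+>k_-$. These subspaces are in general position, which gives a contradiction inside $\cB$.

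Section~\ref{sec:init} defines the thin sets and proves all probabilistic statements. The rest of the argument is deterministic.

\section{Properties at Initialization}\label{sec:init}

We say that an event holds \emph{w.o.p.} if its probability is $1-e^{-\Omega(m/L)}$. By~\eqref{eq:hyp}, an intersection of $\mathrm{poly}(mp)$ such events holds w.o.p., and we take these union bounds without comment. Put $\zeta=1/(100\sqrt L)$. We use two known results.

\begin{lem}[{\cite[Lemma 6.1 and Proposition 6.4]{DH}}]\label{lem:dh}
Let $m/2\le m'\le m$ and $1\le l\le L$. W.o.p., a product of $l$ independent $\chi^2_{m'}$ variables lies in $[\frac12(m')^l,2(m')^l]$. W.o.p., a product of $l$ independent $m'\times m'$ standard Gaussian matrices has norm at most $C\sqrt l\,(m')^{l/2}$.
\end{lem}

\begin{lem}[Slepian--Gordon comparison \cite{Gordon,TOH}]\label{lem:gordon}
Let the matrix $G$ and the vectors $g,h$ have independent $\cN(0,1/m)$ entries. Let $x$ and $y$ range over fixed compact sets, and put $\mathcal Y=|y|\ip gx+|x|\ip hy$. For every real $\theta$,
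\begin{align*}
\Pr\big[\max_{x,y}\ip{x}{Gy}>\theta\big]&\le2\Pr\big[\max_{x,y}\mathcal Y\ge\theta\big],\\
\Pr\big[\min_x\max_y\ip{x}{Gy}<\theta\big]&\le2\Pr\big[\min_x\max_y\mathcal Y\le\theta\big].
\end{align*}
\end{lem}

We always apply Lemma~\ref{lem:gordon} to one layer conditionally on the others, and then integrate over the others.

Lemma~\ref{lem:dh} and standard Gaussian bounds give, w.o.p., for all $1<i\le j<L$,
\begin{equation}\label{eq:basic}
\|G_i\|\le3,\quad \|G_1\|,\|G_L\|\le2+\sqrt{\tfrac pm},\quad \|G_{j:i}\|\le C\sqrt{j-i+1},\quad \frac{dp}{4m}\le\|P(0)\|_F^2\le\frac{4dp}{m}.
\end{equation}
For the last bound, the squared norm of a row of $P(0)$ is a product of $L-1$ variables $\chi^2_m/m$ and one variable $\chi^2_p/m$, and $p\ge m/L$. It follows that $\|V_1\|,\|V_L\|\le C\sqrt p$ on $\cB$.

The \emph{forward chain} is $A_n=G_{n+1}$ and the \emph{backward chain} is $A_n=G_{L-n}^\top$, for $1\le n\le L-2$. Consider either chain and an integer $k\le m/2$. Let $U_0\subset\R^m$ be a $k$-dimensional subspace independent of the chain. Define
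\[
U_n=A_{n:1}U_0,\qquad \Pi_n=\Pi_{U_n^\perp},\qquad a_k=-\tfrac12\log(1-k/m)\in\big[\tfrac{k}{2m},\tfrac km\big].
\]
For $\beta>0$, let $S_n(k,\beta)$ be the set of $x$ with $|x|\le1$ such that
\[
x\in U_n+\sum_{j=0}^nA_{n:j+1}f_j\quad\text{for some vectors $f_j$ with}\quad\sum_{j=0}^ne^{-a_k(n-j)}|f_j|\le\beta .
\]
This set is compact, convex and symmetric. It depends only on $U_0,A_1,\dots,A_n$.

\begin{lem}\label{lem:thin}
Let $g\sim\cN(0,I_m/m)$ be independent of everything else. W.o.p.,
\[
\max_{x\in S_n(k,\beta)}|\ip gx|\le\sqrt{k/m}+2\beta+\zeta,\qquad
\|\Pi_nA_{n:j+1}\|\le C\sqrt{n-j+1}\,e^{-a_k(n-j)}\quad(j\le n).
\]
\end{lem}

\begin{proof}
Let $\tilde A_l:U_{l-1}^\perp\to U_l^\perp$ be the restriction of $\Pi_lA_l$. Since $A_lU_{l-1}=U_l$, we have $\Pi_nA_{n:j+1}=\tilde A_{n:j+1}\Pi_j$. Given the earlier matrices, the restrictions of $A_l$ to $U_{l-1}$ and to $U_{l-1}^\perp$ are independent, and the first determines $U_l$. So in orthonormal bases chosen from the subspaces, the $\tilde A_l$ are independent $(m-k)\times(m-k)$ matrices with $\cN(0,1/m)$ entries.

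Lemma~\ref{lem:dh} gives the second bound. It also gives $|A_{n:j+1}^\top\Pi_ng|\le2e^{-a_k(n-j)}$, because the square of this norm is a product of $n-j+1$ independent variables $\chi^2_{m-k}/m$. By Gaussian concentration, $|(I-\Pi_n)g|\le\sqrt{k/m}+\zeta$ w.o.p. The first bound follows from
\[
\ip gx=\ip{(I-\Pi_n)g}{x}+\sum_j\ip{A_{n:j+1}^\top\Pi_ng}{f_j}.\qedhere
\]
\end{proof}

A \emph{scale} is a number $\alpha=2^{-j}\le\frac18$ with $j$ an integer. For scales $\alpha\ge60\alpha_0$, put $S_n(\alpha)=S_n(\lceil2\alpha m\rceil,\sqrt{2\alpha})$, using a deterministic $U_0$. When both chains appear, a prime marks the backward one.

\begin{prop}\label{prop:growth}
W.o.p., for both chains, all scales $\alpha\ge60\alpha_0$ and all indices,
\begin{align}
|A_{n+l:n+1}x|&\le C\sqrt{1+\alpha l}&&\text{for }x\in S_n(\alpha),\label{eq:growth}\\
|\ip{x'}{G_ix}|&\le C\sqrt\alpha&&\text{for }x\in S_{i-2}(\alpha),\ x'\in S'_{L-1-i}(\alpha).\label{eq:cross}
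\end{align}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:thin}, $\max_{x\in S_n(\alpha)}|\ip gx|\le C\sqrt\alpha$ w.o.p. Both sets in~\eqref{eq:cross} are independent of $G_i$, so Lemma~\ref{lem:gordon} gives~\eqref{eq:cross}.

For~\eqref{eq:growth} with $l\ge1$, apply Lemma~\ref{lem:gordon} to $A_{n+1}^\top$, with $x\in S_n(\alpha)$ and $y$ in the image of the unit ball under $A_{n+l:n+2}^\top$. By Lemma~\ref{lem:dh}, w.o.p.
\[
\max\mathcal Y\le C\sqrt\alpha\,\|A_{n+l:n+2}\|+|A_{n+l:n+2}h|\le C\sqrt{\alpha l}+2.\qedhere
\]
\end{proof}

The next proposition says that every unit vector in a thin backward set correlates with some forward signal whose earlier values are not too large. Fix subspaces $\cI\subset\R^p$ and $\cO\subset\R^d$. Here we choose the subspace $U_0$ of the backward chain as a function of $G_L$, so that it contains $G_L^\top\cO$.

\begin{prop}\label{prop:test}
W.o.p., the following holds for all $1\le i<L$ and all integers $k_\pm$ with
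\[
\dim\cO\le k_-<k_+\le\min\{\dim\cI,m/2\},\qquad \sqrt{k_+/m}-\sqrt{k_-/m}>20\zeta .
\]
For every unit vector $x\in S'_{L-1-i}(k_-,\zeta)$ there is $y_0\in\cI$ such that the vectors $y_j=G_{j:1}y_0$ satisfy
\[
\ip{y_i}{x}\ge16\zeta,\qquad |y_j|\le2e^{a_{k_+}(i-1-j)}\quad(0\le j<i).
\]
\end{prop}

\begin{proof}
Fix a $k_+$-dimensional subspace $\cI_0\subset\cI$ and let $\cI_j=G_{j:1}\cI_0$. Almost surely, each $y\in\cI_{i-1}$ has unique preimages $y_j\in\cI_j$ for $j<i$. Let $K$ be the compact set of $y$ whose preimages obey the stated norm bounds. It depends only on the layers below $i$, while the set of $x$ depends only on the layers above $i$. We apply the min-max part of Lemma~\ref{lem:gordon} to $G_i$ restricted to $\cI_{i-1}$, with $y\in K$.

We first check that $h/|h|\in K$ w.o.p. In uniformly random orthonormal bases, the maps $G_j:\cI_{j-1}\to\cI_j$ are independent. Each has the form $O\,\Sigma^{1/2}$, where $O$ is Haar orthogonal and $m\Sigma$ is an independent $k_+\times k_+$ Wishart matrix with $m$ degrees of freedom. For a fixed unit vector $v$, the variable $1/(v^\top\Sigma^{-1}v)$ has law $\chi^2_{m-k_++1}/m$. So for $y=h/|h|$, the quantity $|y_j|^{-2}$ is a product of $i-1-j$ independent such variables. Lemma~\ref{lem:dh} gives $y\in K$.

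For this $y$, Gaussian concentration and Lemma~\ref{lem:thin} give, w.o.p. and for all $x$,
\[
\mathcal Y\ge|h|-|\ip gx|\ge\big(\sqrt{k_+/m}-\zeta\big)-\big(\sqrt{k_-/m}+3\zeta\big)>16\zeta.\qedhere
\]
\end{proof}

\section{Proof of the Main Theorem}

We condition on the events of Section~\ref{sec:init}. For large universal constants $C_2$ and $C_3$, which do not depend on $C_1$, define
\[
\nu=\frac{C_2\sqrt{D\gamma\iota}}{L},\qquad s_0=C_3\gamma^6\le s,\qquad \bar p=\frac{ms_0}{L}\le\min\{p,m\},\qquad d'=\min\Big\{d,\Big\lfloor\frac{\bar p}{48}\Big\rfloor\Big\}\ge D .
\]
Note that $R/\nu=C_1\iota/C_2$. Let $\Gamma_t=\|\nabla_V\cE(t)\|_F$, and let $\lambda_t=\eta_t\Gamma_t/m$ be the length of step $t$. The theorem follows from three claims.

\begin{claim}[Gradient inequality]\label{claim:grad}
For every $V\in\cB$ and every $Z\in\R^{d\times p}$,
\[
|\ip ZP|\le\nu\Big(\sum_i\|V_{L:i+1}^\top ZV_{i-1:1}^\top\|_F^2\Big)^{1/2}+e^{-\gamma}\|Z\|_F .
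\]
\end{claim}

\begin{claim}[No nearby solution]\label{claim:carleman}
Fix $\cI\subset\R^p$ with $\dim\cI\ge p/4$ and $\cO\subset\R^d$ with $\dim\cO=d'$. W.o.p., for every $V\in\cB$ there is a unit vector $u\in\cO$ with
\[
|\Pi_\cI P^\top u|\ge\frac{c}{\sqrt{Lp}}\max\big\{e^{-s_0/16},\,|P^\top u|\big\}.
\]
\end{claim}

\begin{claim}[Length of the trajectory]\label{claim:length}
Consider a stable run with $\Gamma_0\ge\cE(0)/(2\nu)>0$. Then $\sum_{t<T}\lambda_t^2\le64\nu^2$. Suppose also that for a nonempty finite set $\cC\subset\R$, a number $\bar\nu\ge\nu$ and some $t_1\le T$,
\begin{equation}\label{eq:loj}
\dist(\cE(t),\cC)\le\bar\nu\,\Gamma_t+3\cE(0)/T\qquad\text{for all }t<t_1 .
\end{equation}
Then $\sum_{t<t_1}\lambda_t\le C|\cC|\bar\nu\log T$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first only that $\|P_*\|_\cH^2\le\|P(0)\|_\cH^2/16$. By~\eqref{eq:basic},
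\begin{equation}\label{eq:E0}
\cE(0)\ge\frac{9}{32}\|P(0)\|_\cH^2\ge\frac{\Lambda dp}{16\kappa m}=\frac{r\|X\|^2}{16\kappa}.
\end{equation}
Let $Z=\cH(P(t)-P_*)$ and $\tau_t=\ip{Z}{P(t)}$. The loss does not increase, so $\|Z\|_F\le\sqrt{2\Lambda\cE(0)}\le\sqrt{32\kappa m}\,\cE(0)$. Claim~\ref{claim:grad} gives
\begin{equation}\label{eq:tau}
|\tau_t|\le\nu\,\Gamma_t+\cE(0)/T\qquad\text{whenever }V(t)\in\cB .
\end{equation}
Convexity in $P$ gives $\tau_t\ge\cE(t)-\frac12\|P_*\|_\cH^2$. At $t=0$ these bounds yield $\Gamma_0\ge\cE(0)/(2\nu)$.

Now suppose that
\begin{equation}\label{eq:small}
\|P_*\|_\cH^2\le\|P(0)\|_\cH^2/T .
\end{equation}
Then $\frac12\|P_*\|_\cH^2\le2\cE(0)/T$. If $V(t)\in\cB$ for all $t<t_1$, then~\eqref{eq:loj} holds with $\cC=\{0\}$ and $\bar\nu=\nu$. The first $t_1$ steps therefore have total length at most $C\nu\iota$, which is at most $R$ when $C_1$ is large. By induction, $V(T)\in\cB$.

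(a) The assumption on $\Phi$ implies~\eqref{eq:small}. Claim~\ref{claim:carleman} gives $\|P(T)\|\ge ce^{-s_0/16}/\sqrt{Lp}$. Since $s_0=O(\iota^9)$, the assumption also makes $\|P_*\|$ less than half of this. The result follows from $\cE(T)\ge\frac{\Lambda}{2\kappa}\|P(T)-P_*\|^2$ and $\cE(0)\le C\Lambda dp/m$.

(b) Take $\dim\cI=\lceil p/2\rceil$ and $\mu^2=p/(4\kappa mT)$. Let $P_*^\top$ vanish on $\cO^\perp$ and equal $\mu$ times an isometry from $\cO$ into $\cI^\perp$. This target has rank $d'\le m$ and satisfies~\eqref{eq:small}. For the vector $u$ of Claim~\ref{claim:carleman} at $V(T)$,
\[
|(P-P_*)^\top u|\ge\max\big\{|\Pi_\cI P^\top u|,\ \mu-|P^\top u|\big\}\ge c\mu/\sqrt{Lp}.
\]
Hence $\cE(T)\ge c\Lambda/(\kappa^2mLT)$, while $\cE(0)\le C\Lambda r\dout/m$.
\end{proof}

\subsection{Proof of Claim~\ref{claim:grad}}

We may assume $\|Z\|_F=1$. For $u\in\R^d$, the perturbed forward and backward signals are $V_{n+1:1}Z^\top u$ and $V_{L:L-n}^\top u$. Each is linear in $u$ and obeys a recursion along its chain:
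\[
x_n=(A_n+B_n)x_{n-1},\qquad |x_0|\le C\sqrt p\,|u|,\qquad \sum_n\|B_n\|_F^2\le\alpha_0^2D\gamma .
\]
Put $f_0=x_0$ and $f_n=B_nx_{n-1}$, so that $x_n=\sum_{j\le n}A_{n:j+1}f_j$. Steps 1--4 apply to either signal. They show that for most $n$ and most directions $u$, the vector $x_n$ lies in a thin set.

We identify quadratic forms in $u$ with matrices and write $\tr_Qq=\tr(Q^{-1}q)$ for $Q\succ0$. For $q\succeq0$ we use four elementary facts.
\begin{enumerate}
\item[(F1)] $\log\det Q'-\log\det Q\le\tr_Q(Q'-Q)$.
\item[(F2)] $q\le\theta Q$ on a subspace of codimension at most $\tr_Qq/\theta$.
\item[(F3)] If $x$ is linear in $u$ and $|x|^2\le KQ$, then $\tr_Q|Bx|^2\le K\|B\|_F^2$.
\item[(F4)] Restricting both forms to a subspace does not increase $\tr_Qq$. If $q\le Q$, it lowers $\tr_Qq$ by at most the codimension.
\end{enumerate}

\paragraph{Step 1: future energy.}
Define
\[
H_n=\sum_{l=0}^{L-2-n}e^{-\alpha_0l}A_{n+l:n+1}^\top A_{n+l:n+1},\qquad q_n=x_n^\top H_nx_n .
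\]
By~\eqref{eq:basic}, $I\preceq H_n\preceq C\alpha_0^{-2}I$. Also $H_{n-1}=I+e^{-\alpha_0}A_n^\top H_nA_n$. Write $x=x_{n-1}$, expand $q_n$, and bound the cross term by $2\ip{x}{B_n^\top H_nA_nx}\le\frac12|x|^2+2|B_n^\top H_nA_nx|^2$. This gives
\begin{equation}\label{eq:q}
q_n\le e^{\alpha_0}q_{n-1}-\tfrac12|x_{n-1}|^2+\varepsilon_n,\qquad \varepsilon_n=2|B_n^\top H_nA_nx|^2+|H_n^{1/2}B_nx|^2 .
\end{equation}
We have $|x|^2\le q_{n-1}$ and $|H_nA_nx|^2\le C\alpha_0^{-2}q_{n-1}$. So (F3) gives
\begin{equation}\label{eq:eps}
\tr_Q\varepsilon_n\le C\|B_n\|_F^2/\alpha_0^2\qquad\text{whenever }Q\ge q_{n-1}.
\end{equation}

Let $\Omega_0=I$ and $\Omega_n=\Omega_{n-1}+e^{-\gamma-\alpha_0n}\varepsilon_n$. By induction, $q_n\le e^{\gamma+\alpha_0n}\Omega_n$. By (F1) and~\eqref{eq:eps}, the form $\Omega=\Omega_{L-2}$ satisfies
\begin{equation}\label{eq:Omega}
\Omega\succeq I,\qquad |x_n|^2\le e^{2\gamma}\Omega\ \text{ for all }n,\qquad \log\det\Omega\le CD\gamma .
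\end{equation}
Let $\widehat\Omega$ be this form for the \emph{other} signal, and define the regularizer
\[
\rho_n=e^{\gamma-30\alpha_0n}\,\widehat\Omega^{-1}.
\]

\paragraph{Step 2: past energy at one scale.}
Fix a scale $\alpha\ge60\alpha_0$ and let $k=\lceil2\alpha m\rceil$. Define
\[
\varphi_n=\sum_{j\le n}e^{-\alpha(n-j)}|f_j|^2,\qquad \psi_n=\frac{\varphi_n}{\alpha\alpha_0^2},\qquad \chi_n=\psi_n+\frac12\sum_{j<n}e^{-\alpha(n-1-j)}|x_j|^2 .
\]
Since $a_k\ge\alpha$, Cauchy--Schwarz gives $\sum_je^{-a_k(n-j)}|f_j|\le\sqrt{2\varphi_n/\alpha}$. Therefore
\begin{equation}\label{eq:member}
x_n\in\theta_nS_n(\alpha),\qquad\text{where }\theta_n^2=|x_n|^2+\varphi_n/\alpha^2 .
\end{equation}
The second bound of Lemma~\ref{lem:thin} and Cauchy--Schwarz give $|\Pi_nx_n|^2\le C\varphi_n/\alpha^2$. Summing~\eqref{eq:growth} gives $q_n\le C\alpha\alpha_0^{-2}\theta_n^2$. So for a universal $C_0\ge1$,
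\begin{equation}\label{eq:qbound}
q_n\le C_0\big(\alpha\alpha_0^{-2}|(I-\Pi_n)x_n|^2+\psi_n\big).
\end{equation}

We also have
\begin{equation}\label{eq:sobolev}
|x_n|^2\le C\alpha\chi_n .
\end{equation}
To see this, note that $\varphi_n/\alpha^2\le\alpha\psi_n$. By~\eqref{eq:basic}, any sum of terms $A_{n:l+1}f_l$ with $l\ge n-1/\alpha$ has norm at most $C\sqrt{\varphi_n}/\alpha$. This settles the case $n\le1/\alpha$. Otherwise, for $n-1/\alpha\le j<n$, write $x_n=A_{n:j+1}x_j+\sum_{l>j}A_{n:l+1}f_l$. By~\eqref{eq:growth}, \eqref{eq:member} and $\varphi_j\le e\varphi_n$, we get $|x_n|^2\le C|x_j|^2+C\varphi_n/\alpha^2$. Averaging over $j$ proves~\eqref{eq:sobolev}.

\paragraph{Step 3: the potential.}
Define
\[
Q_n=\rho_n+q_n+\chi_n,\qquad z_n=\tr_{Q_n}\chi_n,\qquad \mathsf r_n=\tr_{\rho_n+q_n}q_n .
\]
The number $\mathsf r_n\le d$ is an effective rank, and it does not depend on $\alpha$.

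The potential $\log\det(\rho_n^{-1}Q_n)$ is nonnegative. Since $q_0+\chi_0\le Cp\alpha_0^{-3}I\le e^\gamma I/d$, its initial value is at most $\log\det(I+\widehat\Omega/d)\le CD\gamma$. In $q_n+\chi_n$, the term $-\frac12|x_{n-1}|^2$ of~\eqref{eq:q} cancels the newest term of the sum in $\chi_n$. Using $\alpha\ge60\alpha_0$, we obtain
\[
e^{30\alpha_0}Q_n-Q_{n-1}\le C\alpha_0q_{n-1}-\frac\alpha4\chi_{n-1}+2\varepsilon_n+\frac{2|B_nx_{n-1}|^2}{\alpha\alpha_0^2}.
\]
By (F1), the increment of the potential is at most $\tr_{Q_{n-1}}$ of the right side. The last two terms contribute at most $C\|B_n\|_F^2/\alpha_0^2$, by~\eqref{eq:eps}, \eqref{eq:sobolev} and (F3). Summing gives
\begin{equation}\label{eq:budget}
\alpha\sum_nz_n\le CD\gamma+C\alpha_0\sum_n\mathsf r_n .
\end{equation}
Here and in Step 4, sums run over $0\le n\le L-3$.

\paragraph{Step 4: the good subspaces.}
By (F2) there is a subspace $\cU_n(\alpha)$ of codimension at most $4C_0z_n$ on which $\chi_n\le Q_n/(4C_0)$. On this subspace $Q_n\le2(\rho_n+q_n)$, so $\psi_n\le(\rho_n+q_n)/(2C_0)$. Substituting~\eqref{eq:qbound} gives $\psi_n\le\rho_n+\alpha\alpha_0^{-2}|x_n|^2$, and hence $\varphi_n/\alpha^2\le\rho_n+|x_n|^2$. By~\eqref{eq:member},
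\begin{equation}\label{eq:good}
x_n\in\sqrt{2(|x_n|^2+\rho_n)}\;S_n(\alpha)\qquad\text{for all }u\in\cU_n(\alpha).
\end{equation}

Next we bound $\mathsf r_n$. Restrict further to those $u$ with $(I-\Pi_n)x_n=0$, which costs at most $k$ dimensions. There $q_n\le C_0\chi_n$ by~\eqref{eq:qbound}, and $\rho_n+q_n\ge Q_n/2$. By (F4),
\[
\mathsf r_n\le k+6C_0z_n .
\]
Insert this in~\eqref{eq:budget} at a scale $\alpha_1$ that is a large constant multiple of $\alpha_0$. The terms $z_n$ on the right are absorbed by the left side, and we get $\sum_n\mathsf r_n\le CLm\alpha_0$. Together with $\mathsf r_n\le d$, this gives $\sum_n\mathsf r_n\le CLD$. Returning to~\eqref{eq:budget}, for every scale $\alpha\ge\alpha_1$ we have $\sum_nz_n\le CD\gamma/\alpha$, and so
\begin{equation}\label{eq:codim}
\sum_n\operatorname{codim}\cU_n(\alpha)\le CD\gamma/\alpha .
\end{equation}

For a smaller scale $\alpha=\theta\alpha_1$ with $\theta<1$, we instead set $S_n(\alpha)=\sqrt\theta\,S_n(\alpha_1)$. Then~\eqref{eq:cross} still holds. Using the forms of scale $\alpha_1$, let $\cU_n(\alpha)$ be a subspace of codimension at most $2(\mathsf r_n+z_n)/\theta$ on which $q_n+\chi_n\le\theta Q_n/2$. On it, $\theta_n^2\le q_n+\chi_n\le\theta\rho_n$. Thus~\eqref{eq:good} and~\eqref{eq:codim} hold at all scales.

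\paragraph{Step 5: combining the two signals.}
For $L/3\le i\le2L/3$, let $M=V_{i-1:1}Z^\top$ and $M'=V_{L:i+1}^\top$. Put
\[
\mathsf A=M^\top M+\rho_{i-2},\qquad \mathsf A'=M'^\top M'+\rho'_{L-1-i},\qquad N_i=\mathsf A'^{-1/2}M'^\top G_iM\mathsf A^{-1/2}.
\]
We have $\|N_i\|\le3$. By~\eqref{eq:cross} and~\eqref{eq:good}, the number of singular values of $N_i$ above $C\sqrt\alpha$ is at most
\[
\operatorname{codim}\cU_{i-2}(\alpha)+\operatorname{codim}\cU'_{L-1-i}(\alpha).
\]
Group the singular values according to the $O(\iota)$ scales $\alpha\ge\alpha_0/d$. Those below the smallest threshold contribute at most $C\alpha_0$ to $\|N_i\|_F^2$. By~\eqref{eq:codim},
\[
\sum_i\|N_i\|_F^2\le CD\gamma\iota .
\]

Both chain indices are at least $L/4$, so each regularizer is at most $e^{-6\gamma}\widehat\Omega^{-1}$. By~\eqref{eq:Omega}, $\tr(\mathsf A\mathsf A')\le\|M'M^\top\|_F^2+3de^{-4\gamma}$. Since $\ip ZP=\tr(M'^\top(G_i+\Delta_i)M)$,
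\[
|\ip ZP|\le\big(\|N_i\|_F+\|\Delta_i\|_F\big)\big(\|V_{L:i+1}^\top ZV_{i-1:1}^\top\|_F^2+3de^{-4\gamma}\big)^{1/2}.
\]
Average over the at least $L/4$ values of $i$, apply Cauchy--Schwarz, and use $R^2\le D\gamma$. This proves the claim.\qed

\subsection{Proof of Claim~\ref{claim:carleman}}\label{sec:carleman}

Since $d'\le m/48$, w.o.p. $|G_L^\top u|\ge|u|/2$ for all $u\in\cO$. For such $u$, let $b_j=V_{L:j+1}^\top u$ and $f_j=\Delta_j^\top b_j$. Then
\[
b_L=u,\qquad b_{j-1}=G_j^\top b_j+f_j,\qquad b_0=P^\top u .
\]
Put $w=\sqrt{s_0/24}\,/L$ and $\Psi(j)=-w^2(2L-j)^2/2$, and define
\[
\mathsf M=\max_{1\le i<L}e^{-\Psi(i)}|b_i|,\qquad \mathsf F^2=\sum_{j=1}^Le^{-2\Psi(j)}|f_j|^2 .
\]

\paragraph{Step 1: a weighted estimate.}
We show that
\begin{equation}\label{eq:carleman}
\mathsf M\le C\sqrt{L/w}\;\mathsf F+C\sqrt L\,e^{-\Psi(1)}|\Pi_\cI b_0| .
\end{equation}
We may assume $\mathsf M>0$ and $\mathsf F\le c\sqrt{w/L}\,\mathsf M$. Let $i$ attain the maximum, and let
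\[
\alpha=\Psi'(i)\in\Big[\frac{\bar p}{24m},\frac{\bar p}{12m}\Big].
\]
Note that $2/m\le w\le\alpha/2$. Since $\Psi(i+l)=\Psi(i)+\alpha l-w^2l^2/2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:forcing}
\sum_{j=1}^Le^{-\alpha(j-i)+w|j-i|}|f_j|\le e^{\Psi(i)}\mathsf F\Big(\sum_{l\in\mathbb Z}e^{2w|l|-w^2l^2}\Big)^{1/2}\le\frac{Ce^{\Psi(i)}\mathsf F}{\sqrt w}\le\frac\zeta2|b_i| .
\end{equation}

Let $k_-$ be the smallest $k$ with $a_k\ge\alpha-w$, and let $k_+$ be the largest with $a_k\le\alpha+w$. Then $k_-\ge\bar p/48$ and $k_+\le\bar p/4$. In this range $a_{k+1}-a_k\le1/m$, so $k_+-k_-\ge mw$. Hence
\[
\sqrt{k_+/m}-\sqrt{k_-/m}\ge w\sqrt{m/\bar p}=1/\sqrt{24L}>20\zeta .
\]
We have $b_i=G_{L:i+1}^\top u+\sum_{j>i}G_{j-1:i+1}^\top f_j$. The terms $j>i$ of~\eqref{eq:forcing} therefore show that $b_i/|b_i|\in S'_{L-1-i}(k_-,\zeta)$.

Take the vectors $y_j$ of Proposition~\ref{prop:test} for this unit vector. They satisfy $\ip{y_{j-1}}{b_{j-1}}=\ip{y_j}{b_j}+\ip{y_{j-1}}{f_j}$. Using the terms $j\le i$ of~\eqref{eq:forcing},
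\[
\ip{y_0}{b_0}\ge16\zeta|b_i|-2\sum_{j\le i}e^{(\alpha+w)(i-j)}|f_j|\ge15\zeta|b_i| .
\]
Now $y_0\in\cI$ and $|y_0|\le2e^{(\alpha+w)(i-1)}\le2e^{\Psi(i)-\Psi(1)+1/2}$. So $|\Pi_\cI b_0|\ge4\zeta e^{\Psi(1)}\mathsf M$, which proves~\eqref{eq:carleman}.

\paragraph{Step 2: choosing the direction.}
Consider the quadratic form $Q=\mathsf F^2+we^{-2\Psi(1)}|\Pi_\cI b_0|^2$ on $\cO$. By~\eqref{eq:carleman} and $|b_L|\le2(|b_{L-1}|+|f_L|)$,
\begin{equation}\label{eq:allj}
e^{-2\Psi(j)}|b_j|^2\le\frac{CL}{w}\,Q\qquad(1\le j\le L).
\end{equation}
In particular $Q\succ0$. By (F3),
\[
\tr_Q\mathsf F^2\le\frac{CLR^2}{w}\le\frac{CD\gamma^3}{\sqrt{s_0}}\le\frac{d'}{2}
\]
when $C_3$ is large. So some unit vector $u\in\cO$ has $\mathsf F^2\le Q/2$. For this $u$, inequality~\eqref{eq:allj} becomes
\[
|b_j|\le C\sqrt L\,e^{\Psi(j)-\Psi(1)}|\Pi_\cI b_0| .
\]
Taking $j=L$ and using $\Psi(L)-\Psi(1)\le s_0/16$ gives the first bound of the claim. Taking $j=1$ and using $|b_0|\le C\sqrt p\,|b_1|$ gives the second.\qed

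\subsection{Proof of Claim~\ref{claim:length}}

Let $\delta_t=\cE(t)-\cE(t+1)$. Condition~\eqref{eq:armijo} says $\delta_t\ge\eta_t\Gamma_t^2/(4m)$. At $t=0$ it gives $\eta_0/m\le16\nu^2/\cE(0)$. Hence, for all $t<T$,
\[
\lambda_t\Gamma_t\le4\delta_t,\qquad \lambda_t^2\le4\eta_t\delta_t/m\le64\nu^2\delta_t/\cE(0).
\]
Summing the second inequality proves the first assertion.

Let $\epsilon=6\cE(0)/T$, $\omega(x)=\max\{\dist(x,\cC),\epsilon\}$ and $\omega_t=\omega(\cE(t))$. Since $\omega$ is $1$-Lipschitz,
\[
\sum_{t<t_1}\frac{\delta_t}{\omega_t+\delta_t}\le J:=\int_0^{\cE(0)}\frac{dx}{\omega(x)}\le C|\cC|\log T .
\]
We split the steps into three classes.
\begin{itemize}
\item Steps with $\delta_t>\omega_t$. There are at most $2J$ of them, each of length at most $8\nu$.
\item Steps with $\delta_t\le\omega_t$ and $\omega_t>\epsilon$. Here~\eqref{eq:loj} gives $\Gamma_t\ge\omega_t/(2\bar\nu)$, so $\lambda_t\le8\bar\nu\delta_t/\omega_t$. Their total length is at most $16\bar\nu J$.
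\item Steps with $\delta_t\le\omega_t=\epsilon$. The intervals $[\cE(t+1),\cE(t)]$ lie within $2\epsilon$ of $\cC$, so their $\delta_t$ sum to at most $4|\cC|\epsilon$. By Cauchy--Schwarz their total length is at most $8\nu\sqrt{4T|\cC|\epsilon/\cE(0)}\le C\nu\sqrt{|\cC|}$.
\end{itemize}
Adding the three bounds proves the claim.\qed

\section{Conclusion}

Width proportional to depth lets signals pass through a Gaussian linear network, but it does not guarantee polynomial-time optimization. For stable gradient descent, the width must reach depth times data dimension, up to logarithmic factors. This matches the known sufficient width when the data are well conditioned and one of the two dimensions is bounded.

Several questions remain. We have not optimized the exponent $1/9$. We do not treat learning rates that violate~\eqref{eq:armijo}, or the narrow range of widths between $L^{1-c}$ and $L\log(mp)$. At exactly the Xavier scale, our superpolynomial bounds concern high accuracy or weak signals. We do not know whether a well-conditioned full-rank target is hard there at constant accuracy.

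\appendix
\section*{\Large Appendix}

\section{Proof of Theorem~\ref{thm:lowrank}}

Here $p=d\le m$, $\cH=\Lambda I$ and $\Lambda=m/d$. By~\eqref{eq:basic}, $\|P_*\|_\cH^2=\|\Phi\|_F^2\le\|P(0)\|_\cH^2/16$. So the first paragraph of the proof of Theorem~\ref{thm:main} applies, giving~\eqref{eq:tau} and $\Gamma_0\ge\cE(0)/(2\nu)$. It remains to verify~\eqref{eq:loj} at a time $t$ with $V(t)\in\cB$. Since $m\ge L^3$ and $D=m\gamma/L$, we have $\nu\ge\gamma$. Also $\nu\ge R/\gamma$.

\paragraph{The outer layers stay bounded.}
In one step, the first-order change of $V_{i+1}^\top V_{i+1}-V_iV_i^\top$ vanishes, because $V_{i+1}^\top\nabla_{V_{i+1}}\cE=(\nabla_{V_i}\cE)V_i^\top$. This is the usual balancedness identity~\cite{DHL}. By Claim~\ref{claim:length}, the norms of the second-order changes, summed over all layers and steps, are at most $2\sum_t\lambda_t^2\le128\nu^2$. Initially each of these matrices has norm at most $9$. Therefore
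\[
\|V_1\|^2\le\|V_i\|^2+9i+128\nu^2\qquad\text{for every }i .
\]
Some $i\le\lceil\gamma^2\rceil$ has $\|\Delta_i\|\le R/\gamma$, so $\|V_1\|\le C\nu$. In the same way $\|V_L\|\le C\nu$.

Let $Z=P-P_*$ and $\xi=\max\{\|P^\top Z\|,\|ZP^\top\|\}$. Since $V_1^\top\nabla_{V_1}\cE=\Lambda P^\top Z$ and $(\nabla_{V_L}\cE)V_L^\top=\Lambda ZP^\top$,
\begin{equation}\label{eq:xi}
\Lambda\xi\le C\nu\,\Gamma_t .
\end{equation}

\paragraph{Approximate critical values.}
We use a quantitative form of the description of critical points in~\cite{BH}. Let $\mathcal S$ be the set of sums of $k_*$ terms, each of which is zero or a squared singular value of $P_*$, with repetition allowed. Then $|\mathcal S|\le\binom{2k_*}{k_*}\le4^{k_*}$. We claim that
\begin{equation}\label{eq:crit}
\dist(\ip{P}{P_*},\mathcal S)\le6k_*\xi .
\end{equation}
Let $(\sigma_j,u_j,v_j)$ be the singular triples of $P$ in decreasing order. Then $\ip P{P_*}=\sum_ju_j^\top P_*P^\top u_j$.

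Since $\|PP^\top-P_*P^\top\|\le\xi$, we have $\sigma_j^2\le\xi$ for $j>k_*$. The compression of $P_*P^\top$ to the span of these $u_j$ has rank at most $k_*$ and norm at most $2\xi$. So these terms sum to at most $2k_*\xi$ in absolute value.

For $j\le k_*$, the $j$th term is within $\xi$ of $\sigma_j^2$. If $\sigma_j^2\le\xi$, it is within $2\xi$ of zero. Otherwise
\[
|P_*v_j-\sigma_ju_j|=\frac{|ZP^\top u_j|}{\sigma_j}\le\frac{\xi}{\sigma_j},\qquad |P_*^\top u_j-\sigma_jv_j|=\frac{|Z^\top Pv_j|}{\sigma_j}\le\frac{\xi}{\sigma_j}.
\]
Thus $(u_j,v_j)$ is an approximate eigenvector of $\big(\begin{smallmatrix}0&P_*\\P_*^\top&0\end{smallmatrix}\big)$, and $P_*$ has a singular value $y\ge0$ with $|\sigma_j-y|\le\xi/\sigma_j$. Then $|\sigma_j^2-y^2|\le3\xi$, so the term is within $4\xi$ of $y^2$. This proves~\eqref{eq:crit}.

\paragraph{Conclusion.}
We have $2\cE(t)=\tau_t+\Lambda(\|P_*\|_F^2-\ip P{P_*})$. By~\eqref{eq:tau}, \eqref{eq:xi} and~\eqref{eq:crit}, condition~\eqref{eq:loj} holds with
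\[
\cC=\tfrac\Lambda2\big(\|P_*\|_F^2-\mathcal S\big),\qquad \bar\nu=C(k_*+1)\nu .
\]
Choose $C_1$ large in terms of $k_*$. The same induction as before gives $V(T)\in\cB$. Apply Claim~\ref{claim:carleman} with $\cI=\ker P_*$, whose dimension is at least $d-k_*\ge d/4$. It gives
\[
\|P(T)-P_*\|\ge|\Pi_\cI P(T)^\top u|\ge ce^{-s_0/16}/\sqrt{Ld}.
\]
Since $\cE(0)\le Cd$ and $s_0=C_3C_1^6\iota^9$, the theorem follows.\qed

\section{Proof of Corollary~\ref{cor:gain}}

Write $W_i=\sigma\widetilde W_i$. The loss equals $\sigma^{2L}$ times the loss of $\widetilde W$ on the labels $\sigma^{-L}Y$. The weights $\widetilde W$ have Xavier initialization and follow gradient descent on this rescaled loss with learning rates $\sigma^{2L-2}\eta_t$. Condition~\eqref{eq:armijo} is unchanged.

The rescaled target has norm at most $\sigma^{-L}\le\sigma^{-s}\le e^{-C\iota^9}$, so Theorem~\ref{thm:main}(a) applies. With~\eqref{eq:E0} and $r\|X\|^2\ge\|X\|_F^2$, it gives
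\[
\cE(T)\ge\sigma^{2L}e^{-C\iota^9}\,\frac{\|X\|_F^2}{16\kappa}\ge\sigma^L\|X\|_F^2,
\]
when the constant in~\eqref{eq:hyp} is large in terms of $\sigma$.\qed

\end{document}
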